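\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\let\P\relax
\DeclareMathOperator{\P}{P}
\newcommand{\Hb}{\bar H}
\newcommand{\RB}{\mathscr{R}^{\rm B}}
\newcommand{\RS}{\mathscr{R}^{\rm S}}
\newcommand{\Kc}{\mathscr{K}}
\newcommand{\muB}{\mu^{\rm B}}
\newcommand{\muS}{\mu^{\rm S}}
\newcommand{\Xt}{\tilde X}
\newcommand{\e}{\epsilon}

\begin{document}

\title{The Price of Stationarity in Distributed Coding of Discrete Ergodic Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether stationary codes can replace block codes when the components of a finite-alphabet ergodic source are encoded separately. Distortion measures may depend on a finite window of the source. We introduce the \emph{marker region} of a source. It records how many block boundaries each encoder must propose so that the boundaries proposed by all of them suffice to cover the time axis. For \emph{noisy} sources, in which part of each symbol stays uniformly unpredictable given all other observations, we prove that the marker region is exactly the set of rate multipliers that turn block codes into stationary codes for every distortion measure. The worst-case ratio of the two Lagrangian costs follows, and it can be any positive integer or infinite. Under the weaker assumption that each component has positive entropy rate given the others, the two kinds of codes are equivalent for every distortion measure if and only if the encoders can agree on block boundaries. For a memoryless pair with nonconstant components, they are equivalent for every single-letter distortion measure if and only if the pair has a G\'acs--K\"orner common part.
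\end{abstract}

\section{INTRODUCTION}

Consider several sensors that observe correlated signals and describe them to one decoder without talking to each other. The usual model lets the sensors cut their observations into blocks, and takes for granted that they all cut at the same instants. A \emph{stationary code} has no such time origin. Each sensor passes its signal through a time-invariant, generally nonlinear, filter and pays the entropy rate of the output. We ask how much this restriction costs.

With one encoder it costs nothing. Gray, Neuhoff and Ornstein \cite{GNO} proved this for point-to-point coding. Jalali and Weissman \cite{JW} related stationary and block coding in the multiple description problem, whose rate-distortion region is unknown, and built a universal algorithm on that relationship. They named other distributed coding scenarios as the next step. Both arguments use the Rohlin lemma, which lets the encoder read block boundaries off the source. Separate encoders can each do the same, but they will generally find different boundaries.

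Earlier work with separate encoders concerns particular problems. Kieffer \cite{K80,K81} obtained sliding-block versions of several multiterminal coding theorems, including that of Slepian and Wolf. The Slepian--Wolf region also survives the loss of frame synchronization \cite{Willems,Sun}. In multiple access channels, that loss removes the convex hull from the capacity region \cite{Poltyrev,HH}; see \cite{FK} for partly synchronous senders. The difficulty of agreeing on anything from correlated memoryless sequences was established in \cite{GK,Wit,AG}, and its effect on distributed block codes is studied in \cite{WKA,SP}. To our knowledge, no earlier result identifies the sources for which stationary codes match block codes, or determines the loss when they do not.

In this paper, we answer both questions under nondegeneracy assumptions, for distortion measures that may depend on a finite window of the source. As in \cite{JW}, we do not need to know the block region. An encoder that is unsure of the boundaries can propose several of them and encode a block at each, which multiplies its rate by the number of proposals. The marker region lists the numbers of proposals that suffice. Our main result, Theorem~\ref{thm:price}, is that for noisy sources nothing beats this naive strategy in the worst case over distortion measures. Theorem~\ref{thm:iff} characterizes equivalence for all sources in which each component has positive entropy rate given the others. For memoryless pairs with nonconstant components, Theorem~\ref{thm:pair} gives a characterization that uses only single-letter distortion measures.

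The main difficulty is in the converse. Which block the decoder reconstructs depends on all the messages, whereas a marker must be computed by one encoder alone. We overcome this by running the decoder on one encoder's message together with many conditionally independent copies of the other messages, in a problem designed so that the copies reveal almost nothing about that encoder's data.

The paper is organized as follows. Section~\ref{sec:not} fixes notation. Section~\ref{sec:ex} studies an example on which the converses are built. Section~\ref{sec:main} defines the two kinds of coding and states the main results. Sections~\ref{sec:iid} and~\ref{sec:mem} treat memoryless sources and some sources with memory, and Section~\ref{sec:fut} lists open questions. The longer proofs are in the appendices.

\section{NOTATION}\label{sec:not}

Processes are two-sided, $T$ is the shift, logarithms are to base two, and $h$ is the binary entropy function. We write $A_s^t=(A_s,\dots,A_t)$, and $A_{<t}$ for the past of a process $A$. A \emph{stationary coding} of $X$ is a process $(F(T^tX))_t$, where $F$ is measurable with finite range. A map or event is \emph{finite-window} if it depends on finitely many coordinates. An event \emph{occurs at time} $t$ if the sample point shifted by $T^t$ lies in it.

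For jointly stationary processes $A$, $A'$ and $Y$, of which the first two have finite alphabets, we use the standard identities \cite{Glasner}
\begin{align}
\Hb(A|Y)&:=\inf_n \tfrac1n H(A_0^{n-1}|Y)=\lim_n \tfrac1n H(A_0^{n-1}|Y)=H(A_0|A_{<0},Y),\label{eq:rate}\\
\Hb(A,A'|Y)&=\Hb(A|Y)+\Hb(A'|A,Y).\nonumber
\end{align}
The conditioning is on entire processes, and ergodicity is not required.

We use the Rohlin lemma in the following form. For an aperiodic ergodic finite-alphabet process, an integer $w$ and $\e>0$, there is a finite-window event $F$ whose occurrences are always at least $w$ apart, with $w\P(F)\ge1-\e$. To get this from the usual form \cite{Glasner}, approximate the base of a tower by a finite-window event and delete every occurrence that follows another at distance less than $w$. Ergodic processes of positive entropy rate are aperiodic.

A \emph{source} is a jointly stationary ergodic finite-alphabet process $X=(X_1,\dots,X_m)$ with $m\ge2$. The symbol of $X_j$ at time $t$ is $X_{j,t}$, and $X_{-j}$ denotes the components other than $X_j$. Encoder $j$ observes $\Xt_j=(X_j,\Omega_j)$. Its private randomness $\Omega_j$ is an i.i.d.\ uniform $[0,1]$ process, and $X,\Omega_1,\dots,\Omega_m$ are independent.

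The source is \emph{nondegenerate} if $\Hb(X_j|X_{-j})>0$ for every $j$. It is \emph{noisy} if there is $\eta>0$ such that, for every $j$, the symbols split as $X_{j,t}=(X'_{j,t},N_{j,t})$, where $N_j$ has at least two letters and
\begin{equation}\label{eq:noisy}
\P\big(N_{j,0}=v\,\big|\,X_{-j},X'_j,(N_{j,t})_{t\ne0}\big)\ge\eta\quad\text{a.s., for every letter } v .
\end{equation}
The part $X'_j$ may be constant. Noisy sources are nondegenerate. With at least two letters per component, they include memoryless sources of full support, Markov chains with positive transition probabilities on the product alphabet, and any finite-alphabet ergodic process observed through independent memoryless channels with positive transition probabilities.

\section{SIMPLE EXAMPLE}\label{sec:ex}

Let two encoders observe independent sequences of fair bits. At each time the decoder must choose a residue class modulo $k$ and report the next $L$ bits of both sequences along that class. Block encoders send the bits at multiples of $k$, at rate $1/k$ each. A stationary encoder has no preferred class. If each encoder picks some classes at random, it needs about $\sqrt k$ of them before the two choices are likely to meet. This suggests that the rate needed in this problem measures how well the encoders can synchronize.

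To apply this test to other sources, we replace the fair bits by bits extracted from the source. Fix $k\ge2$, $0<a\le1$, $\delta>0$ and $L\ge1/\delta$. A \emph{feature} of $X_j$ is a finite-window stationary coding $B_j$ of $X_j$, with alphabet $\{0,1,*\}$, such that
\begin{enumerate}
\item the pattern $\Pi_{j,t}=\mathbf 1\{B_{j,t}\ne*\}$ has entropy rate at most $\delta$;
\item every word $V_{j,t}=(B_{j,t},B_{j,t+k},\dots,B_{j,t+(L-1)k})$ has at most $(a+\delta)L$ entries other than $*$.
\end{enumerate}
Given features $B_1,\dots,B_m$, the \emph{test problem} is the following. At time $t$ the decoder outputs an index $J_t\in\{0,\dots,k-1\}$ and $m$ words. The distortion is $0$ if these words are $V_{1,t+J_t},\dots,V_{m,t+J_t}$, and $1$ otherwise. It depends on a finite window of the source.

\begin{lemma}\label{lem:test}
(i) In the test problem, block codes achieve vanishing distortion at rate $a/k+2\delta$ per encoder.

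(ii) Let $\Gamma$ be jointly stationary with $B_j$, and let a list of $M$ words be computed from $\Gamma$. If $\Lambda$ is the number of $i\in\{0,\dots,k-1\}$ for which $V_{j,i}$ is in the list, then
\[
\Hb(B_j|\Gamma)\le a\Big(1-\frac{\E\Lambda}{k}\Big)+\delta\big(2+\log(M+1)\big).
\]
\end{lemma}

\begin{proof}
(i) Over a long block, encoder $j$ sends the index of $\Pi_j$ in a typical set, followed by the bits of $B_j$ at multiples of $k$. The rate is at most $\delta+(a+\delta)/k+o(1)$. The decoder chooses $J_t\equiv-t \pmod k$. It errs only near the ends of the block or when a pattern is atypical.

(ii) The words $V_{j,0},\dots,V_{j,k-1}$ make up $kL$ consecutive symbols of $B_j$. Given $(\Gamma,\Pi_j)$, describe for each word its position in the list, or that it is absent. Then describe the bits of the absent words. By \eqref{eq:rate},
\[
\Hb(B_j|\Gamma)\le\Hb(\Pi_j)+\frac{k\log(M+1)+(k-\E\Lambda)(a+\delta)L}{kL}. \qedhere
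\]
\end{proof}

\section{DISTRIBUTED CODING PROBLEM}\label{sec:main}

A \emph{distortion measure} consists of a finite reconstruction alphabet $\mathcal Z$ and a function $d(x,z)\ge0$ that depends on finitely many coordinates of the source sequence $x$. Output $z$ at time $t$ costs $d(T^tX,z)$. The measure is \emph{single-letter} if it depends on $x$ only through its time-zero symbols.

\subsection{Block coding:}

In a block code of length $\ell$, encoder $j$ maps $(X_{j,0},\dots,X_{j,\ell-1})$ to a message in a finite set $\mathcal M_j$, at rate $\ell^{-1}\log|\mathcal M_j|$. The decoder maps the $m$ messages to $Z_0^{\ell-1}$. The distortion is $\ell^{-1}\sum_t\E d(T^tX,Z_t)$. Let $\RB(d)$ be the set of $(R_1,\dots,R_m,D)$ such that, for every $\e>0$, some block code has rates at most $R_j+\e$ and distortion at most $D+\e$.

\subsection{Stationary coding:}

In a stationary code, encoder $j$ produces a stationary coding $U_j$ of $\Xt_j$, at rate $\Hb(U_j)$. The decoder produces a stationary coding $Z$ of $U=(U_1,\dots,U_m)$. The distortion is $\E d(X,Z_0)$. Define $\RS(d)$ in the same way as $\RB(d)$.

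We always have $\RS(d)\subset\RB(d)$. Indeed, approximate first the decoder and then the encoders by finite-window maps. This changes the distortion and, by Fano's inequality, the rates arbitrarily little. Each $U_j$ is ergodic, so it can be sent over a long block by its index in a typical set. Finally, fix the best value of the private randomness.

For positive weights $\gamma=(\gamma_1,\dots,\gamma_m)$, let $\muB(\gamma,d)$ and $\muS(\gamma,d)$ be the infima of $\sum_j\gamma_jR_j+D$ over the two regions. These are the analogues of the Lagrangian cost in \cite{JW}.

\subsection{Markers:}

Let $A_j$ be an event determined by $\Xt_j$. The times at which it occurs are the \emph{markers} of encoder $j$. A \emph{common marker} is a time at which $A_1\cap\dots\cap A_m$ occurs. The \emph{marker region} $\Kc$ is the set of $c\in[0,\infty)^m$ with the following property. For every $\e>0$ there are an integer $n\ge1/\e$ and such events $A_j$ with
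\begin{equation}\label{eq:marker}
n\P(A_j)\le c_j+\e\quad\text{for all } j,\qquad
\P\big(\text{some } t\in[0,n)\text{ is a common marker}\big)\ge1-\e .
\end{equation}
The second condition gives $n\P(\bigcap_jA_j)\ge1-\e$, so $c_j\ge1$ on $\Kc$. We call the source \emph{synchronizable} if $(1,\dots,1)\in\Kc$. Let
\[
\kappa=\sup_{\lambda}\ \inf_{c\in\Kc}\ \sum_j\lambda_jc_j\ \in[1,\infty],
\]
where $\lambda$ ranges over probability vectors with positive entries, and $\kappa=\infty$ if $\Kc$ is empty. Neither $\Kc$ nor $\kappa$ refers to rates or distortions.

\begin{theorem}\label{thm:price}
Let $X$ be a noisy source.

(a) A vector $c\in[0,\infty)^m$ belongs to $\Kc$ if and only if, for every distortion measure $d$,
\begin{equation}\label{eq:scale}
(R_1,\dots,R_m,D)\in\RB(d)\ \Longrightarrow\ (c_1R_1,\dots,c_mR_m,D)\in\RS(d).
\end{equation}

(b) A finite constant $K$ satisfies $\muS(\gamma,d)\le K\muB(\gamma,d)$ for all $\gamma$ and $d$ if and only if $K\ge\kappa$.

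\noindent The sufficiency of $c\in\Kc$ in (a), and of $K\ge\kappa$ in (b), holds for every source.
\end{theorem}

\begin{theorem}\label{thm:iff}
For a nondegenerate source, the following are equivalent:
\begin{enumerate}
\item the source is synchronizable;
\item $\RS(d)=\RB(d)$ for every distortion measure $d$;
\item $\muS(\gamma,d)=\muB(\gamma,d)$ for all $\gamma$ and $d$.
\end{enumerate}
The implications $1)\Rightarrow2)\Rightarrow3)$ hold for every source.
\end{theorem}

\begin{proof}
The direct parts of both theorems are proved in Appendix A, and the converses in Appendix B.
\end{proof}

\textbf{Remark:} Passing to the convex hull of $\RS(d)$ does not change $\muS$. Unlike the loss in the asynchronous multiple access channel, the loss found here therefore cannot be repaired by time sharing among stationary codes.

\textbf{Remark:} The converses need some assumption. If $m=2$ and $X_1$ is constant, there is effectively one encoder, although $\Kc$ is empty. The converses also use distortion measures with long windows. The next section removes the windows for memoryless pairs.

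\section{MEMORYLESS SOURCES}\label{sec:iid}

A memoryless source has a \emph{common part} \cite{GK} if some nonconstant random variable is almost surely a function of each of $X_{1,0},\dots,X_{m,0}$.

We need the hypercontractivity theorem of Ahlswede and G\'acs \cite{AG}. If a finite-alphabet memoryless pair has no common part, there is $\beta>0$ such that $\E fg\le\|f\|_2\|g\|_{2/(1+2\beta)}$ for all functions $f$ of the first sequence and $g$ of the second, at every length. By martingale convergence this extends to infinite sequences. Apply it to conditional probabilities. If the events $E_1$ and $E_2$ are determined by the respective sequences and independent private randomness, we get
\begin{equation}\label{eq:AG}
\P(E_1\cap E_2)\le\P(E_1)^{1/2}\,\P(E_2)^{1/2+\beta}.
\end{equation}

\begin{theorem}\label{thm:pair}
Let $(X_1,X_2)$ be memoryless, with neither component constant. If it has a common part, then $\RS(d)=\RB(d)$ for every $d$. Otherwise there are a single-letter $d$ with $|\mathcal Z|=2$ and positive constants $b,C,\beta$ such that
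\[
(R,R,1-bR)\in\RB(d)\quad\text{for }0\le R\le1,
\]
while every $(R_1,R_2,D)\in\RS(d)$ satisfies
\[
D\ge1-C(R_1+R_2)^{1+\beta}.
\]
\end{theorem}

The proof is in Appendix C. Without a common part, the ratio of the two minimum sum rates is thus unbounded as $D\uparrow1$, for one fixed distortion measure. For any number of encoders, the next result makes Theorems~\ref{thm:price} and~\ref{thm:iff} explicit. Its proof adapts the maximal correlation argument of Witsenhausen \cite{Wit}.

\begin{theorem}\label{thm:iid}
A memoryless source is synchronizable if and only if it has a common part. If it has full support and no constant component, then $\Kc$ is empty and $\kappa=\infty$.
\end{theorem}

\begin{proof}
If there is a common part, all encoders can use the same Rohlin event of the common process.

Suppose there is none. Let $Q_j$ be conditional expectation given component $j$. For one letter, $Q_m\cdots Q_1$ has norm $\rho<1$ on the finite-dimensional space of mean-zero functions, since a function whose norm is preserved is fixed by every $Q_j$. This operator fixes constants and preserves means, so its tensor powers also have norm at most $\rho$ on mean-zero functions. The same bound holds with private randomness, which $Q_2Q_1$ averages out.

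Now assume \eqref{eq:marker} with $c=(1,\dots,1)$, and let $f=\mathbf 1_{A_1}$. Each $A_j$ exceeds $\bigcap_iA_i$ by a set of probability at most $2\e/n$. Hence $\|f-Q_jf\|_2\le\|\mathbf 1_{A_1}-\mathbf 1_{A_j}\|_2\le\sqrt{4\e/n}$, and
\[
(1-\rho)\sqrt{\operatorname{Var}f}\le\|f-Q_m\cdots Q_1f\|_2\le m\sqrt{4\e/n}.
\]
This fails for small $\e$, because $n\operatorname{Var}f\to1$ as $\e\to0$.

Under full support, $(X_1,X_2)$ has no common part. Then \eqref{eq:marker} and \eqref{eq:AG} would give $(1-\e)/n=O(n^{-1-\beta})$, which is false for large $n$.
\end{proof}

\section{SOURCES WITH MEMORY}\label{sec:mem}

Let $X_j=(\Theta,N_j)$, where $\Theta$ is ergodic and the $N_j$ are sequences of fair bits, independent of each other and of $\Theta$. If $\Theta$ is aperiodic, the Rohlin lemma gives $\kappa=1$, even when $\Theta$ has zero entropy. If $\Theta$ has period $p$, conditioning on its phase gives $\P(A_1\cap A_2)\le p\P(A_1)\P(A_2)$, so $\kappa=\infty$. No shared clock of finite period bounds the loss. Between these extremes, memory allows a loss that is nontrivial but bounded.

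\begin{theorem}\label{thm:q}
For every integer $q\ge1$ there is a noisy source with $m=2$ and $\Kc=[q,\infty)\times[1,\infty)$. For this source $\kappa=q$.
\end{theorem}

\begin{proof}
For each $s\ge1$, let $W^{s,1},\dots,W^{s,q}$ be i.i.d.\ Bernoulli$(2^{-s})$ processes. Let $\sigma^s$ be a stationary chain on $\{1,\dots,q\}$ that is redrawn uniformly with probability $\e_s\in(0,2^{-s}]$ at each step. All these processes are independent, so together they are mixing. Encoder 1 sees $W=(W^{s,i})_{s,i}$. Encoder 2 sees every $\sigma^s$ and every process $\hat W^s$, where $\hat W^s_t=W_t^{s,\sigma_t^s}$.

Both observations have finite entropy rate. By Krieger's theorem \cite{Krieger}, an aperiodic ergodic system of finite entropy has a finite generator. So the two observations generate the same $\sigma$-fields as finite-alphabet processes $X'_1$ and $X'_2$. Adjoining independent fair bits $N_1,N_2$ gives a noisy source.

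Take a finite-window Rohlin event $F_s$ for the Bernoulli$(2^{-s})$ process, with $w=s$ and error $1/s$. Let $A_1=\bigcup_i\{W^{s,i}\in F_s\}$ and $A_2=\{\hat W^s\in F_s\}$. Then $s\P(A_1)\le q$ and $s\P(A_2)\le1$. Choose $\e_s$ so that, with probability at least $1-1/s$, $\sigma^s$ is constant on an interval containing the windows of $F_s$ at times $0,\dots,s-1$. Then $[0,s)$ contains a common marker with probability at least $1-2/s$. Hence $(q,1)\in\Kc$.

Conversely, let $A_1,A_2$ satisfy \eqref{eq:marker}. Let $\pi$ be the law of $W$, a product measure, and let $\nu$ be its law given $A_1$. Then $D(\nu\|\pi)\le\log(1/\P(A_1))$. The set $\mathcal J$ of coordinates of $W$ seen by encoder 2 is independent of $\Xt_1$, and contains each coordinate with probability $1/q$. We use Shearer's inequality for relative entropy \cite{MT},
\[
\E D(\nu_{\mathcal J}\|\pi_{\mathcal J})\le D(\nu\|\pi)/q ,
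\]
which follows by enumerating the coordinates and applying the chain rule and convexity. Its left side is the divergence between the laws of $\Xt_2$ with and without conditioning on $A_1$. By data processing,
\[
\P(A_2|A_1)\log\frac1{\P(A_2)}-1\le\frac1q\log\frac1{\P(A_1)} .
\]
Both logarithms equal $\log n+O(1)$, so $\P(A_2|A_1)\le1/q+o(1)$ as $\e\to0$. Therefore $1-\e\le n\P(A_1\cap A_2)\le(c_1+\e)(1/q+o(1))$, and $c_1\ge q$.
\end{proof}

\section{FUTURE DIRECTIONS}\label{sec:fut}

For noisy sources, the worst-case cost of stationarity is decided by the marker region alone. We have not shown that Theorem~\ref{thm:price} extends to all nondegenerate sources, nor that Theorem~\ref{thm:iff} extends to all sources whose components have positive entropy rate. It would also be interesting to compute $\Kc$ for hidden Markov sources, and to know whether a finite $\kappa$ must be an integer.

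\section*{Appendix A: Proof of the direct parts}

The construction is the Rohlin tower argument of \cite{GNO,JW}, modified to allow unused markers. Let $c\in\Kc$ and $(R_1,\dots,R_m,D)\in\RB(d)$. Fix $\xi>0$ and a block code of length $\ell$ with rates at most $R_j+\xi$ and distortion at most $D+\xi$. Let $\Delta$ be its random per-letter distortion on $[0,\ell)$. Take $n$ and $A_j$ as in \eqref{eq:marker}. We will let $\e\to0$ with $\ell$ fixed.

If $t$ is a marker of encoder $j$, let $U_{j,t}$ be the tuple of its block-code messages for the $\lfloor n/\ell\rfloor$ consecutive $\ell$-blocks starting at $t$. Otherwise let $U_{j,t}$ be blank. Since $\P(A_j)\to0$,
\[
\Hb(U_j)\le H(U_{j,0})\le h(\P(A_j))+n\P(A_j)(R_j+\xi)\le c_j(R_j+\xi)+o(1).
\]

The decoder sees all markers. Starting at each common marker, it decodes consecutive $\ell$-blocks. It stops when they run out, or when the next block would contain a later common marker. At the remaining times it outputs a fixed letter. Let $G$ be the event that a decoded block starts at time $0$. Decoded blocks are disjoint. A time is left out only if there is no common marker among the last $n$ times, or if it is one of fewer than $\ell$ leftover times of a common marker. Hence
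\[
\ell\P(G)\ge1-\e-\ell\P(A_1)=1-o(1).
\]

The event $G$ may be correlated with $\Delta$. To deal with this, delay all markers by the same $u\in\{0,\dots,\ell-1\}$ and apply the construction to the delayed markers. The bounds above are unchanged, and $G$ is replaced by its shift $G_u$. By stationarity, the distortion is at most
\[
\ell\E[\mathbf 1_{G_u}\Delta]+(1-\ell\P(G))\max d .
\]
The events $G_0,\dots,G_{\ell-1}$ are disjoint, so some $u$ has $\ell\E[\mathbf 1_{G_u}\Delta]\le\E\Delta\le D+\xi$. Letting $\e\to0$ and then $\xi\to0$ proves \eqref{eq:scale}. The case $c=(1,\dots,1)$ gives $1)\Rightarrow2)$ in Theorem~\ref{thm:iff}, and $2)\Rightarrow3)$ is immediate.

For Theorem~\ref{thm:price}(b), let $\kappa<\infty$. Take a point of $\RB(d)$ with positive rates, and let $\lambda_j$ be proportional to $\gamma_jR_j$. By \eqref{eq:scale},
\[
\muS(\gamma,d)\le\Big(\inf_{c\in\Kc}\sum_j\lambda_jc_j\Big)\sum_j\gamma_jR_j+D\le\kappa\Big(\sum_j\gamma_jR_j+D\Big).
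\]
Such points are dense in $\RB(d)$, so $\muS(\gamma,d)\le\kappa\muB(\gamma,d)$.

\section*{Appendix B: Proof of the converses}

\subsection*{1) Constructing features}

The first lemma is a stationary form of privacy amplification by hashing \cite{BBCM}.

\begin{lemma}\label{lem:hash}
Let $S$ be an aperiodic ergodic finite-alphabet process, and let $Y$ be jointly stationary with it. The pair need not be ergodic. Let $p_w$ be the conditional probability, given $(S_{<0},Y)$, of the word $S_0^{w-1}$ that occurs. Suppose that $0<a\le1$ and $\P(p_w\le2^{-aw})\to1$. Then for all $k\ge2$ and $\delta>0$, and all sufficiently large $L$, there is a feature $B$ of $S$ with $\Hb(B|Y)\ge a-\delta$.
\end{lemma}

\begin{proof}
Let $b=\lfloor aw\rfloor$, and let $\varphi$ be a uniformly random map from words of length $w$ to $\{0,1\}^b$. Let $p'_w$ be the conditional probability, given $(S_{<0},Y)$, of the value $\varphi(S_0^{w-1})$ that occurs. Its average over $\varphi$ is at most $p_w+2^{-b}$. By Markov's inequality, we can fix $\varphi$ so that the event $G=\{p'_w\le w2^{-b}\}$ satisfies
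\[
\P(G^c)\le\P(p_w>2^{-aw})+2/w .
\]
Take a finite-window Rohlin event $F$ with occurrences at least $w$ apart and $w\P(F)\ge1-1/w$. Its $w$ consecutive shifts are disjoint. After replacing $F$ by one of them, we have $\P(F\setminus G)\le\P(G^c)/w$. Thus $w\P(F\cap G)\to1$.

Whenever $F$ occurs at time $t$, put $B_t^{t+b-1}=\varphi(S_t^{t+w-1})$. At all other times put $*$. The pattern of $B$ is determined by the occurrences of $F$, so its entropy rate is at most $h(1/w)$. A word $(B_{t+lk})_{0\le l<L}$ contains at most $(kL/w+2)(aw/k+1)$ bits. So $B$ is a feature when $w$, and then $L$, are large.

It remains to bound the entropy rate. Let $\mathcal S$ be the set of times in $[0,n-w]$ at which $F\cap G$ occurs, and let $\Phi$ be the tuple of hash values at these times. The event $\{\mathcal S=\{t_1<\dots<t_p\},\ \Phi=(v_1,\dots,v_p)\}$ is contained in the intersection over $i$ of the events
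\[
\Big\{\varphi(S_{t_i}^{t_i+w-1})=v_i,\ \ \P\big(\varphi(S_{t_i}^{t_i+w-1})=v_i\,\big|\,S_{<t_i},Y\big)\le w2^{-b}\Big\}.
\]
The $i$th event has conditional probability at most $w2^{-b}$ given $(S_{<t_i},Y)$. These variables determine the earlier events, because the $t_i$ are at least $w$ apart. So the intersection has conditional probability at most $(w2^{-b})^p$ given $Y$, and
\[
H(\mathcal S,\Phi|Y)\ge(b-\log w)\E|\mathcal S| .
\]
Now $\Phi$ is determined by $\mathcal S$ and $B_0^{n-1}$, and $H(\mathcal S)\le nh(1/w)$. Letting $n\to\infty$ gives
\[
\Hb(B|Y)\ge(b-\log w)\P(F\cap G)-h(1/w).
\]
The right side tends to $a$ as $w\to\infty$.
\end{proof}

\subsection*{2) Extracting markers from a code}

Fix $k\ge2$. Put $\e=1/k$ and $\tau=\e/(mk)$, and choose an integer $r$ with $(1-\tau)^r\le\e$. For each $j$, let
\[
Y_j=\big(X_{-j}^{(1)},\dots,X_{-j}^{(r)}\big)
\]
consist of $r$ conditionally independent copies of $X_{-j}$ given $X_j$, independent of $\Omega_j$. The pair $(\Xt_j,Y_j)$ is stationary. Given a stationary code, apply the encoders other than $j$ to each copy, with fresh private randomness. Call the resulting messages
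\[
\Gamma_j=\big(U_{-j}^{(1)},\dots,U_{-j}^{(r)}\big).
\]
Given $\Xt_j$, these are independent and each has the conditional law of $U_{-j}$.

In the rest of this appendix, $o(1)$ refers to $\delta\to0$ with $k$, $r$ and $a$ fixed. The features, the length $L$ and the code may all vary with $\delta$.

\begin{lemma}\label{lem:extract}
Suppose stationary codes for the test problem have error probability $P_e=o(1)$, and that
\begin{equation}\label{eq:hidden}
\Hb(B_j|\Gamma_j)\ge a-o(1)\quad\text{for every } j.
\end{equation}
Then there are events $A_j$, determined by $\Xt_j$, such that $[0,k)$ contains a common marker with probability at least $1-\e$, and
\begin{equation}\label{eq:density}
(1-\e)\,a\P(A_j)\le\Hb(U_j)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal T=\{s+J_s:s\in\mathbb Z\}$ be the set of times at which the decoder's words claim to start. Define
\[
A_j=\big\{\P(0\in\mathcal T\,|\,\Xt_j)\ge\tau\big\}.
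\]
By stationarity, $t$ is a marker of encoder $j$ exactly when $\P(t\in\mathcal T|\Xt_j)\ge\tau$. So the probability that a given $t$ lies in $\mathcal T$ without being such a marker is at most $\tau$. The time $J_0$ lies in $\mathcal T\cap[0,k)$. It is therefore a common marker with probability at least $1-mk\tau=1-\e$.

Fix $j$, and run the decoder $r$ times, on $(U_j,U_{-j}^{(l)})$ for $l=1,\dots,r$. List the $j$th output word of every run at every time $-k<s<k$. This list has $M=r(2k-1)$ words and is computed from $(U_j,\Gamma_j)$. Each run has the same joint law with $\Xt_j$ as the true run. So all $M$ words are correct, except with probability at most $MP_e$.

Suppose $i\in[0,k)$ is a marker of encoder $j$. Given $\Xt_j$, the runs are independent, and each puts $i$ in its set $\mathcal T$ with probability at least $\tau$. So with probability at least $1-\e$, some run has $s+J_s=i$ for some $s$, necessarily with $-k<s<k$. If that output is correct, $V_{j,i}$ is in the list. In the notation of Lemma~\ref{lem:test}(ii),
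\[
\E\Lambda/k\ge(1-\e)\P(A_j)-MP_e .
\]
That lemma and \eqref{eq:hidden} now give
\[
a-o(1)\le\Hb(B_j|\Gamma_j)\le\Hb(U_j)+\Hb(B_j|U_j,\Gamma_j)\le\Hb(U_j)+a-(1-\e)a\P(A_j)+o(1). \qedhere
\]
\end{proof}

\subsection*{3) Converse of Theorem~\ref{thm:price}}

We first show that the $r$ copies leave $X_j$ unpredictable. Let $\mathcal F$ be generated by $X'_j$ and $(N_{j,t})_{t\ne0}$. By Bayes' rule, $\P(N_{j,0}=v|\mathcal F,Y_j)$ is proportional in $v$ to
\[
\P(N_{j,0}=v|\mathcal F)^{1-r}\prod_{l=1}^r\P\big(N_{j,0}=v\,\big|\,\mathcal F,X_{-j}^{(l)}\big).
\]
By \eqref{eq:noisy}, this weight lies in $[\eta^r,\eta^{1-r}]$. There are at least two letters, so each has conditional probability at most $2^{-a}$, where
\[
a=\log(1+\eta^{2r})\in(0,1).
\]
The bound persists under any coarser conditioning. By stationarity and the chain rule, every value of $(N_{j,0},\dots,N_{j,w-1})$ has probability at most $2^{-aw}$ given $(X_{j,<0},Y_j)$. The same is then true of $(X_{j,0},\dots,X_{j,w-1})$.

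Lemma~\ref{lem:hash} thus gives, for every $\delta$, features with a common $L$ and $\Hb(B_j|Y_j)\ge a-\delta$. The process $\Gamma_j$ is computed from $Y_j$ and independent randomness. Hence \eqref{eq:hidden} holds for \emph{every} stationary code. Let $d$ be the distortion measure of this test problem. By Lemma~\ref{lem:test}(i),
\begin{equation}\label{eq:blockpoint}
(a/k+2\delta,\dots,a/k+2\delta,0)\in\RB(d).
\end{equation}

(a) Suppose $c$ satisfies \eqref{eq:scale} for all distortion measures. Then there are stationary codes with $\Hb(U_j)\le c_ja/k+o(1)$ and $P_e=o(1)$. For small $\delta$, Lemma~\ref{lem:extract} gives markers with $k\P(A_j)\le(c_j+\e)/(1-\e)$ that have a common marker in $[0,k)$ with probability at least $1-\e$. Since $k=1/\e$ is arbitrarily large, $c\in\Kc$.

(b) Suppose $\muS\le K\muB$ for all weights and distortion measures, and fix a positive probability vector $\lambda$. Use the weights $\lambda$ and the distortion measure $d/\delta$. By \eqref{eq:blockpoint}, there are stationary codes with
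\begin{equation}\label{eq:lagr}
\sum_j\lambda_j\Hb(U_j)+P_e/\delta\le Ka/k+o(1).
\end{equation}
In particular $P_e=o(1)$. For small $\delta$, Lemma~\ref{lem:extract} gives $\sum_j\lambda_jk\P(A_j)\le(K+\e)/(1-\e)$. As $k\to\infty$, the vectors $(k\P(A_j))_j$ stay bounded. Any limit point $c$ lies in $\Kc$ and satisfies $\sum_j\lambda_jc_j\le K$. Hence $\kappa\le K$.

\subsection*{4) Converse of Theorem~\ref{thm:iff}}

For a source that is only nondegenerate, the copies $Y_j$ may determine $X_j$. We show instead that an optimal code has no rate to spare for sending this information.

Choose $a\in(0,1)$ smaller than every $\Hb(X_j|X_{-j})$. Take $S=X_j$ and $Y=X_{-j}$ in Lemma~\ref{lem:hash}. By the chain rule and the ergodic theorem, $-w^{-1}\log p_w\to\Hb(X_j|X_{-j})$ almost surely. So there are features with $\Hb(B_j|X_{-j})\ge a-\delta$.

Assume statement 3). As in \eqref{eq:lagr}, with equal weights and $K=1$, there are stationary codes for the test problem with
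\begin{equation}\label{eq:tight}
\sum_j\Hb(U_j)\le ma/k+o(1),\qquad P_e=o(1).
\end{equation}
Apply Lemma~\ref{lem:test}(ii) with $\Gamma=U$, the list being the single word output for component $i$ at time $0$. It gives $\Hb(B_i|U)\le a(1-1/k)+o(1)$. For a set $I$ of encoders, the chain rule gives
\[
|I|(a-\delta)\le\sum_{i\in I}\Hb(B_i|X_{-i})\le\Hb(B_I|\Xt_{I^c})\le\Hb(U_I|\Xt_{I^c})+\sum_{i\in I}\Hb(B_i|U).
\]
Therefore
\begin{equation}\label{eq:cut}
\Hb(U_I|\Xt_{I^c})\ge|I|\,a/k-o(1).
\end{equation}
Taking $I=\{j\}$ and using \eqref{eq:tight} gives $\Hb(U_{-j})\le(m-1)a/k+o(1)$. Taking $I$ to be all encoders but $j$ in \eqref{eq:cut} then gives
\[
\Hb(U_{-j})-\Hb(U_{-j}|\Xt_j)=o(1).
\]
The copies in $\Gamma_j$ are conditionally independent given $\Xt_j$, and $B_j$ is a function of $\Xt_j$. Hence
\[
\Hb(B_j)-\Hb(B_j|\Gamma_j)=\Hb(\Gamma_j)-\Hb(\Gamma_j|B_j)\le r\big[\Hb(U_{-j})-\Hb(U_{-j}|\Xt_j)\big]=o(1).
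\]
Since $\Hb(B_j)\ge a-\delta$, this proves \eqref{eq:hidden}.

By \eqref{eq:density} and \eqref{eq:tight}, for small $\delta$ we obtain markers with $\sum_jk\P(A_j)\le(m+\e)/(1-\e)$. Each term is at least $1-\e$, because $[0,k)$ contains a common marker with at least that probability. So every $k\P(A_j)$ tends to $1$ as $k\to\infty$, and the source is synchronizable.

\section*{Appendix C: Proof of Theorem~\ref{thm:pair}}

If there is a common part, the claim follows from Theorem~\ref{thm:iid} and Appendix A. Suppose there is none, and write $(X,Y)$ for $(X_1,X_2)$.

The bipartite graph of the support is connected and has at least two vertices on each side. It is not a star, so it has an edge $(x^*,y^*)$ whose endpoints both have degree at least two. Choose $\alpha>0$ such that
\[
\P(X_0=x^*|Y_0=y^*)\le1-2\alpha,\qquad \P(Y_0=y^*|X_0=x^*)\le1-2\alpha .
\]
Let $F=\{(X_0,Y_0)=(x^*,y^*)\}$. The decoder either stays silent or announces $F$. Silence costs $1$, a correct announcement costs $0$, and a false one costs $1+8/\alpha$.

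In a block code, the encoders can send the indicators of $x^*$ and $y^*$ over a fraction $R$ of the block. This achieves $(R,R,1-bR)$ with $b=\P(F)$.

Now take a stationary code with rates $R_1,R_2$, and let $A$ be the event of an announcement at time $0$. Its distortion is
\begin{equation}\label{eq:dist}
D=1-\P(A\cap F)+(8/\alpha)\P(A\setminus F).
\end{equation}
Let $\theta_1,\theta_2$ be sequences of fair bits, independent of each other and of everything else. Define
\[
G_{1,t}=\begin{cases}(0,Y_t)&\theta_{1,t}=0,\\(1,X_t)&\theta_{1,t}=1,\end{cases}
\qquad
G_{2,t}=\begin{cases}(0,X_t)&\theta_{2,t}=0,\\(1,Y_t)&\theta_{2,t}=1.\end{cases}
\]
Put $\pi_1=\P(X_0=x^*|X_{<0},G_1,U_1)$ and $E_1=\{G_{1,0}=(0,y^*),\ \pi_1\ge1-\alpha\}$. Define $\pi_2$ and $E_2$ symmetrically.

\emph{The events $E_j$ are rare.} Since $(X,G_1)$ is memoryless, \eqref{eq:rate} gives
\[
H(X_0|G_{1,0})-H(X_0|X_{<0},G_1,U_1)=\Hb(X|G_1)-\Hb(X|G_1,U_1)\le R_1 .
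\]
The left side is the expected divergence between two conditional laws of $X_0$. On $E_1$ their masses at $x^*$ differ by at least $\alpha$. Pinsker's inequality gives $\P(E_1)\le R_1/(2\alpha^2)$, and likewise $\P(E_2)\le R_2/(2\alpha^2)$.

\emph{They rarely occur together.} The event $E_1$ is determined by $(X,G_1,\Omega_1)$, and $E_2$ by $(Y,G_2,\Omega_2)$. The memoryless pair $((X,G_1),(Y,G_2))$ has no common part. Indeed, suppose $\phi(X_0,G_{1,0})=\psi(Y_0,G_{2,0})$ almost surely. On $\{\theta_{1,0}=\theta_{2,0}=1\}$ this is a common function of $X_0$ and $Y_0$, hence a constant. So $\psi$, and with it $\phi$, equals that constant on $\{\theta_{2,0}=1\}$. This event is independent of $(X_0,G_{1,0})$, so $\phi$ is constant. By \eqref{eq:AG}, there is $\beta>0$, depending only on the source, such that
\begin{equation}\label{eq:both}
\P(E_1\cap E_2)\le\Big(\frac{R_1+R_2}{2\alpha^2}\Big)^{1+\beta}.
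\end{equation}

\emph{Announcements outside them are often false.} Given $G_1$, the processes $(X,\Omega_1)$ and $(Y,\Omega_2)$ are independent, because at each time $G_1$ reveals one member of the pair $(X_t,Y_t)$. So $\pi_1$ is also the conditional probability of $\{X_0=x^*\}$ given $(X_{<0},G_1,U_1,Y,\Omega_2)$. These variables determine the event
\[
A'_1=\big(A\cap\{G_{1,0}=(0,y^*)\}\big)\setminus E_1 ,
\]
on which $\pi_1<1-\alpha$. Hence $\P(A\setminus F)\ge\alpha\P(A'_1)$. The same holds for the symmetric event $A'_2$.

Finally, the event $A\cap F\cap\{\theta_{1,0}=\theta_{2,0}=0\}$ has probability $\P(A\cap F)/4$ and is contained in $(E_1\cap E_2)\cup A'_1\cup A'_2$. Therefore
\[
\P(A\cap F)\le4\P(E_1\cap E_2)+(8/\alpha)\P(A\setminus F).
\]
With \eqref{eq:dist} and \eqref{eq:both}, this gives $D\ge1-C(R_1+R_2)^{1+\beta}$, where $C=4(2\alpha^2)^{-1-\beta}$. By continuity the bound holds on all of $\RS(d)$.

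\begin{thebibliography}{99}
\bibitem{GNO} R. M. Gray, D. L. Neuhoff, and D. S. Ornstein, ``Nonblock source coding with a fidelity criterion,'' \emph{Ann. Probab.}, vol. 3, pp. 478--491, 1975.
\bibitem{JW} S. Jalali and T. Weissman, ``Multiple description coding of discrete ergodic sources,'' arXiv:0911.0737, 2009.
\bibitem{K80} J. C. Kieffer, ``Extension of source coding theorems for block codes to sliding-block codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 26, 1980.
\bibitem{K81} J. C. Kieffer, ``A method for proving multiterminal source coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
\bibitem{Willems} F. M. J. Willems, ``Totally asynchronous Slepian--Wolf data compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, 1988.
\bibitem{Sun} Z. Sun, C. Tian, J. Chen, and K. M. Wong, ``LDPC code design for asynchronous Slepian--Wolf coding,'' \emph{IEEE Trans. Commun.}, vol. 58, no. 2, 2010.
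\bibitem{Poltyrev} G. Sh. Poltyrev, ``Coding in an asynchronous multiple-access channel,'' \emph{Probl. Inf. Transm.}, vol. 19, 1983.
\bibitem{HH} J. Y. N. Hui and P. A. Humblet, ``The capacity region of the totally asynchronous multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, 1985.
\bibitem{FK} L. Farkas and T. K\'oi, ``On capacity regions of discrete asynchronous multiple access channels,'' \emph{Kybernetika}, vol. 50, pp. 1003--1031, 2014.
\bibitem{GK} P. G\'acs and J. K\"orner, ``Common information is far less than mutual information,'' \emph{Probl. Control Inf. Theory}, vol. 2, 1973.
\bibitem{Wit} H. S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol. 28, 1975.
\bibitem{AG} R. Ahlswede and P. G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol. 4, 1976.
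\bibitem{WKA} A. B. Wagner, B. G. Kelly, and Y. Altu\u{g}, ``Distributed rate-distortion with common components,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{SP} F. Shirani and S. S. Pradhan, ``On the sub-optimality of single-letter coding over networks,'' arXiv:1705.00410, 2017.
\bibitem{Glasner} E. Glasner, \emph{Ergodic Theory via Joinings}. American Mathematical Society, 2003.
\bibitem{Krieger} W. Krieger, ``On entropy and generators of measure-preserving transformations,'' \emph{Trans. Amer. Math. Soc.}, vol. 149, 1970.
\bibitem{MT} M. Madiman and P. Tetali, ``Information inequalities for joint distributions, with interpretations and applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{BBCM} C. H. Bennett, G. Brassard, C. Cr\'epeau, and U. M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, 1995.
\end{thebibliography}

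\end{document}
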